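# Sign-Changing Step Sizes in an Iterative Algorithm for Quadratic Minimization in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

This paper asks how far positivity of the step sizes can be dropped from the algorithm of Liu, Gu and Su for minimizing a quadratic function over a fixed point set. Among real null sequences with sum $+\infty$, we characterize those for which the algorithm always converges strongly when $T$ is quasi-nonexpansive and $I-T$ is demiclosed at zero. For nonexpansive mappings the conditions are sufficient, and they give sharp thresholds for the steps $n^{-\mu}\pm n^{-\nu}$, where $0<\mu<1$ and $\nu>0$. With alternating signs, convergence for all data holds exactly when $\nu>\mu/2$. With independent fair signs it holds almost surely exactly when $\nu>3\mu/4$, where the data and the relaxation parameters may depend on the signs.

## 1. Introduction and Preliminaries

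Let $H$ be a real Hilbert space, let $u\in H$, and let $T:H\to H$ have a nonempty closed convex fixed point set $F(T)$. We consider the problem

$$\min_{x\in F(T)}\ \tfrac12\langle Ax,x\rangle-\langle x,u\rangle. \tag{1.1}$$

Throughout, $A$ is bounded and self-adjoint, with $\langle Ax,x\rangle\ge\gamma\|x\|^2$ for some $\gamma>0$. The minimizer $x^*\in F(T)$ is characterized by

$$\langle Ax^*-u,p-x^*\rangle\ge0,\qquad p\in F(T). \tag{1.2}$$

For nonexpansive $T$, Liu, Gu and Su [1] proved that the algorithm

$$y_n=\beta_nx_n+(1-\beta_n)Tx_n,\qquad x_{n+1}=(I-\alpha_nA)y_n+\alpha_nu \tag{1.3}$$

converges strongly to $x^*$ if $0<a\le\beta_n\le b<1$ and the steps $\alpha_n\in(0,1)$ satisfy

$$\alpha_n\to0, \tag{C1}$$

$$\alpha_0+\dots+\alpha_n\to+\infty. \tag{C2}$$

The unrelaxed scheme of Xu [2] and Marino and Xu [3] had required a further condition on $\alpha_{n+1}-\alpha_n$. For $A=I$, Suzuki [4] and Chidume and Chidume [5] had removed that condition by relaxation. Maingé [6] proved a viscosity theorem of the same kind for the class $\mathcal Q$ of mappings $T$ such that:

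- $F(T)\neq\emptyset$, and $\|Tx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in F(T)$;
- $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$ imply $Tv=v$.

Such mappings have closed convex fixed point sets. By the demiclosedness principle [7], $\mathcal Q$ contains every nonexpansive mapping with a fixed point.

These results, and recent quantitative ones such as [8], use nonnegative steps. Negative steps have been found useful for gradient descent-ascent [9], but we know of no study of them for (1.3). Our aim is to determine what can replace positivity.

Call a real sequence $\{\alpha_n\}$ *admissible* for a class of mappings if (1.3) converges strongly to $x^*$ for all $H,A,u,x_0$, all $T$ in the class, and all $\{\beta_n\}$ contained in a compact subinterval of $(0,1)$.

For an interval $J=[m,n)$ of nonnegative integers and $f:J\to\mathbb R$, put

$$\alpha(J)=\sum_{k\in J}\alpha_k,\qquad S(J)=\sum_{k\in J}\alpha_k^2,\qquad E(f)=\sum_{k,k+1\in J}(f_{k+1}-f_k)^2.$$

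Define

$$d_m=\sup_{n\ge m}\bigl(-\alpha([m,n))\bigr),\qquad D_h(J)=\max_{f:J\to[0,h]}\Bigl\{-\sum_{k\in J}\alpha_kf_k-E(f)\Bigr\},$$

$$\Delta(h,L)=\sup\{D_h(J):\alpha(J)\le L\}.$$

Without the term $E(f)$, the number $D_h(J)$ would be $h$ times the total size of the negative steps in $J$. That term discounts negative steps which are quickly cancelled. Our conditions, all trivial for nonnegative steps, are

$$\lim_{m\to\infty}d_m=0, \tag{D1}$$

$$\lim_{h\to0}\Delta(h,1)=0, \tag{D2}$$

$$\lim_{L\to\infty}\Delta(1,L)/L=0. \tag{D3}$$

Under (C1) and (C2), they are necessary and sufficient for admissibility for $\mathcal Q$ (Theorems 2.1 and 2.2). Theorems 2.4 and 2.5 give exact answers within the nonexpansive class, for two families of power steps and for sequences into which zero steps may be inserted freely. We do not characterize all sequences admissible for nonexpansive mappings.

Testing a sequence on intervals of bounded total step size goes back to the Kushner–Clark condition in stochastic approximation [10]. The proof of Theorem 2.1 also uses the play operator of hysteresis theory [11]. The examples built from rotations are forms of parametric resonance.

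**Lemma 1.1.** *(i) If $J$ is divided into $N$ intervals $J_l$, then $D_h(J)\le\sum_lD_h(J_l)\le D_h(J)+Nh^2$. For $h\le1$ we have $hD_1(J)\le D_h(J)\le D_1(J)$.*

*(ii) If $c\le f\le c+M$ on $J$ and $\lambda>0$, then*
$$-\sum_J\alpha_kf_k\le-c\,\alpha(J)+\lambda E(f)+\lambda^{-1}D_{\lambda M}(J).$$

*(iii) If $|\alpha_k|\le4h$ on $J$, then $S(J)\le16D_h(J)+8h\,\alpha(J)$.*

*Proof.* For (i), restrict test functions, concatenate them, or multiply them by $h$. For (ii), test with $\lambda(f-c)$. For (iii), test with $f_k=h/2-\alpha_k/8$, for which $E(f)\le S(J)/16$. □

Under (C2) and (D1), $\bar d=\sup_md_m$ is finite. If $|\alpha_k|\le L/2$ on $J$, we can cut $J$ from the left into *full pieces*, with sums in $(L/2,L]$, and a possibly empty *last piece*, with sum at most $L/2$. There are at most $2(\alpha(J)+\bar d)/L$ full pieces. We call this the *$L$-division* of $J$.

A sequence of intervals is *escaping* if its left endpoints tend to infinity and its sums $\alpha(J)$ are bounded above. Under (D1), subintervals of an escaping sequence are again escaping.

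**Lemma 1.2.** *Assume (C1), (C2), (D1) and (D2). For each $L$, we have $\Delta(h,L)\to0$ as $h\to0$, and $\Delta(1,L)<\infty$. Moreover, $S(J)\to0$ along every escaping sequence.*

*Proof.* Choose $N$ with $|\alpha_k|\le1/2$ for $k\ge N$. The part of $J$ before $N$ contributes at most $h\sum_{k<N}|\alpha_k|$ to $D_h(J)$. The $1$-division of the rest gives $\Delta(h,L)\le C_L(h+\Delta(h,1))$. Now apply Lemma 1.1(i) and (iii). □

The next lemma turns finite constructions into counterexamples. In it, $H=\mathbb Ru\oplus H_1\oplus H_2\oplus\cdots$ is an orthogonal sum, $\|u\|=1$, and each $H_i$ is a plane.

**Lemma 1.3.** *Assume (C1), and fix $A$ and $R>0$. For each large $i$, let $z_k\in\mathbb Ru\oplus H_i$, $m_i<k\le n_i$, be unit vectors, where $m_i\to\infty$ and $\max_k|\langle z_k,u\rangle|\to0$ as $i\to\infty$. Suppose that each run*

$$y_{m_i}=0,\qquad y_{k+1}=\bigl\langle(I-\alpha_kA)y_k+\alpha_ku,\ z_{k+1}\bigr\rangle z_{k+1} \tag{1.4}$$

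*reaches norm at least $R$. Then $\{\alpha_n\}$ is not admissible for the continuous members of $\mathcal Q$.*

*Proof.* Keep infinitely many runs with disjoint index ranges, and stop each when its norm first reaches $R$. Put $y_k=0$ at all other indices. Let $x_0=0$ and $x_{k+1}=(I-\alpha_kA)y_k+\alpha_ku$. Both sequences are bounded and tend to zero weakly but not strongly. Since $y_k$ is an orthogonal projection of $x_k$, we have $\|2y_k-x_k\|=\|x_k\|$.

Choose $g>0$ with $g|\alpha_k|\le1/2$ for all $k$, and let $t_0=1$, $t_{k+1}=(1-g\alpha_k)t_k/4$. In $H\oplus\mathbb R$ put
$$X_k=(x_k,t_k),\qquad Z_k=(2y_k-x_k,\,-t_k/2).$$
Choose $0<r_k\le t_k/4$ with $\|Z_k\|\le\|X_k\|-r_k$. The closed balls $B_k=B(X_k,r_k)$ are disjoint. Set $TX=-X$ outside these balls, and on $B_k$ set
$$TX=\chi Z_k-(1-\chi)X,\qquad \chi=1-\|X-X_k\|/r_k.$$

Then $\|TX\|\le\|X\|$ everywhere. The last coordinate shows that $\|X-TX\|\ge3t_k/4$ on $B_k$, so $F(T)=\{0\}$. Points chosen from $B_k$ tend weakly to zero as $k\to\infty$. Hence $T\in\mathcal Q$. For the same reason the balls can accumulate only at zero, so $T$ is continuous.

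With the operator $A\oplus g$, the vector $(u,0)$ and $\beta_k=1/2$, algorithm (1.3) started at $X_0$ generates $\{X_k\}$, which does not converge to zero. □

## 2. Main Results

**Theorem 2.1.** *A real sequence satisfying (C1), (C2) and (D1)–(D3) is admissible for $\mathcal Q$, and hence for nonexpansive mappings.*

*Proof.* After a translation, $x^*=0$, so (1.2) reads $\langle u,p\rangle\le0$ for $p\in F(T)$. Put $v_k=Ay_k-u$ and $\delta_k=\|y_{k+1}-y_k\|$. For $p\in F(T)$, quasi-nonexpansiveness gives
$$\|y_{k+1}-p\|^2\le\|x_{k+1}-p\|^2-a\|y_{k+1}-x_{k+1}\|^2.$$
Since $x_{k+1}=y_k-\alpha_kv_k$, we obtain $\|y_{k+1}\|\le\|y_k\|+|\alpha_k|\|v_k\|$ and

$$\|y_{k+1}-p\|^2\le\|y_k-p\|^2-\tfrac a2\delta_k^2-2\alpha_k\langle v_k,y_k-p\rangle+2\alpha_k^2\|v_k\|^2. \tag{2.1}$$

For $\rho>0$, let $w_k=\rho+\|y_k\|^2$. Take $p=0$ and use $\log t\le t-1$. For $J=[m,n)$ this gives

$$\log\frac{w_n}{w_m}\le-\frac a2\sum_J\frac{\delta_k^2}{w_k}-2\sum_J\alpha_k\frac{\langle v_k,y_k\rangle}{w_k}+C_\rho S(J). \tag{2.2}$$

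The unit vectors $z_k=(y_k,\sqrt\rho)/\sqrt{w_k}$ in $H\oplus\mathbb R$ satisfy $\|z_{k+1}-z_k\|\le2\delta_k/\sqrt{w_k}$. Thus, if $B$ is a bounded operator and $f_k=\langle Bz_k,z_k\rangle$, then $E(f)\le16\|B\|^2\sum_J\delta_k^2/w_k$. If also $f\ge c\ge0$ on $J$, Lemma 1.1(ii) with small $\lambda$ yields

$$-\frac a2\sum_J\frac{\delta_k^2}{w_k}-2\sum_J\alpha_kf_k\le-2c\,\alpha(J)+C_0D_1(J), \tag{2.3}$$

where $C_0$ depends only on $a$ and $\|B\|$.

*Step 1: an estimate for excursions.* Suppose that

$$\log(w_n/w_m)\le-\gamma\alpha(J)+C_0D_1(J)+o(1) \tag{2.4}$$

along every escaping sequence of intervals $J=[m,n)$ on which $\|y_k\|\ge R$. By (D3), choose $L$ with $C_0\Delta(1,L)\le\gamma L/4$. We claim that

$$\limsup_n w_n\le e^{\gamma L}(\rho+R^2). \tag{2.5}$$

Take the $L$-division of a sufficiently late interval on which $\|y_k\|\ge R$. By (2.4), $\log w_k$ falls by at least $\gamma L/8$ over each full piece, and rises by at most $\gamma L$ over the last piece. Since $w_k\ge\rho$, we must have $\|y_k\|<R$ infinitely often. If $\|y_{m-1}\|<R$, then $\|y_m\|\le R+o(1)$. Applying the same estimates from the start of each excursion above $R$ proves (2.5).

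*Step 2: boundedness.* Take $\rho=1$ and $B(y,t)=(Ay-tu,0)$. Then $f_k=\langle v_k,y_k\rangle/w_k$, and for a suitable $R$ we have $f_k\ge\gamma/2$ whenever $\|y_k\|\ge R$. Now (2.2), (2.3) and Lemma 1.2 give (2.4). Hence $\{y_k\}$ is bounded.

For $p\in F(T)$ with $\|p\|\le\sup_k\|y_k\|$, the numbers $\langle v_k,y_k-p\rangle$ are uniformly bounded and have increments $O(\delta_k)$. Summing (2.1) and applying Lemma 1.1(ii), we get

$$\|y_n-p\|^2-\|y_m-p\|^2+\frac a4\sum_J\delta_k^2\le C\bigl(|\alpha(J)|+D_1(J)+S(J)\bigr). \tag{2.6}$$

In particular, $\sum_J\delta_k^2$ is bounded along escaping sequences.

Also $x_{k+1}-y_k\to0$ and $(1-b)\|x_{k+1}-Tx_{k+1}\|\le\delta_k+o(1)$. So every weak limit of $y_k$ along indices with $\delta_k\to0$ lies in $F(T)$.

*Step 3: a substitute for positivity.* Let $\phi_k=\Phi(\|y_k\|^2,\langle u,y_k\rangle)$, where $\Phi\ge0$ is locally Lipschitz on $[0,\infty)\times\mathbb R$. We show that, along every escaping sequence,

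$$\liminf\sum_J\alpha_k\phi_k\ge0. \tag{2.7}$$

Fix $\varepsilon>0$. We first claim that there is a uniform bound on the length of an increasing chain of indices in $J$ along which consecutive values of $\phi$ differ by at least $\varepsilon$.

Suppose not, and fix $N$. Since $\sum_J\delta_k^2$ is bounded, along a subsequence of the intervals we can select $t_1<\dots<t_{2N}$ in $J$ with
$$|\phi_{t_{2l}}-\phi_{t_{2l-1}}|\ge\varepsilon\quad(1\le l\le N),\qquad \max_l\delta_{t_l}\to0.$$
Passing to a further subsequence, assume that $y_{t_l}\rightharpoonup p_l\in F(T)$ and $\|y_{t_l}-p_l\|^2\to\ell_l$. Assume also that the right side of (2.6) for $J_l=[t_l,t_{l+1})$ tends to a limit $e_l$. With $p=p_l$, (2.6) gives

$$\ell_{l+1}+\|p_{l+1}-p_l\|^2\le\ell_l+e_l. \tag{2.8}$$

The constants that follow do not depend on $N$. By (D1), $\sum_l|\alpha(J_l)|\le C+o(1)$. By Lemma 1.1(i) with $h=N^{-1/2}$,
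$$\sum_lD_1(J_l)\le h^{-1}\bigl(D_1([t_1,t_{2N}))+2Nh^2\bigr)\le C\sqrt N.$$
Hence $\sum_le_l\le C\sqrt N$. By (2.8), both $\sum_l\|p_{l+1}-p_l\|^2$ and $\sum_l|\ell_{l+1}-\ell_l|$ are $O(\sqrt N)$. Since $\phi_{t_l}\to\Phi(\ell_l+\|p_l\|^2,\langle u,p_l\rangle)$, we find
$$N\varepsilon\le C\sum_l\bigl(|\ell_{l+1}-\ell_l|+\|p_{l+1}-p_l\|\bigr)\le CN^{3/4}.$$
This is false for large $N$, which proves the claim.

On $J=[m,n)$, let $c_m=\phi_m$, and let $c_{k+1}$ be the point of $[\phi_{k+1}-\varepsilon,\phi_{k+1}]$ nearest to $c_k$. Then $0\le c_k\le\sup\phi$. The difference $f=\phi-c$ takes values in $[0,\varepsilon]$, and $|f_{k+1}-f_k|\le|\phi_{k+1}-\phi_k|$. Hence $E(f)\le C$, independently of $\varepsilon$.

After an upward move $c_k=\phi_k-\varepsilon$, and after a downward move $c_k=\phi_k$. So the values of $\phi$ at the last moves of successive monotone runs of $c$ differ by at least $\varepsilon$. By the claim, the total variation of $c$ is bounded along the escaping sequence.

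The definition of $d_k$ gives $\alpha_k\ge d_{k+1}-d_k$. Summation by parts and (D1) therefore yield $\sum_J\alpha_kc_k\ge-o(1)$. If $L'$ bounds $\alpha(J)$, Lemma 1.1(ii) applied to $f$ now gives
$$\liminf\sum_J\alpha_k\phi_k\ge-\lambda C-\lambda^{-1}\Delta(\lambda\varepsilon,L').$$
Let $\varepsilon\to0$, using Lemma 1.2, and then let $\lambda\to0$. This proves (2.7).

*Step 4: convergence.* Fix any $\rho>0$ and take $B=A\oplus\gamma$. Then $f_k=\langle Bz_k,z_k\rangle\ge\gamma$ and
$$\frac{\langle v_k,y_k\rangle}{w_k}=f_k-\psi_k,\qquad \psi_k=\frac{\gamma\rho+\langle u,y_k\rangle}{w_k}.$$
By Step 2 and (1.2), there is $\tau>0$ such that $\langle u,y_k\rangle\le\gamma\rho$ for all large $k$ with $\delta_k\le\tau$.

Consider an escaping sequence of intervals on which $\|y_k\|^2\ge3\rho$. In each interval, $\psi_k\le\gamma/2$ with a bounded number of exceptions. By (C1), the exceptions contribute $o(1)$. So (2.7) with $\phi_k=(\gamma/2-\psi_k)^+$ gives
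$$2\sum_J\alpha_k\psi_k\le\gamma\alpha(J)+o(1).$$
Together with (2.2) and (2.3), this proves (2.4) with $R^2=3\rho$. Here $C_0$, and hence $L$, is independent of $\rho$. By (2.5), $\limsup\|y_n\|^2\le4\rho e^{\gamma L}$. Letting $\rho\to0$ shows that $y_n\to0$, and so $x_n\to0$. □

**Theorem 2.2.** *If a real sequence satisfies (C1) and (C2) and is admissible for the continuous members of $\mathcal Q$, then it satisfies (D1)–(D3).*

*Proof.* We begin with an auxiliary statement. Suppose that the left endpoints of intervals $J_i$ tend to infinity, and that the sums of $\alpha_k$ over their initial segments are uniformly bounded in absolute value. Then

$$S(J_i)\to0,\qquad\text{and}\qquad D_{h_i}(J_i)\to0\ \text{ whenever }h_i\to0. \tag{2.9}$$

Assume first that $S(J_i)\le2$, and suppose that $D_{h_i}(J_i)\ge\eta>0$ along a subsequence. Write $J_i=[m,n)$, and let $f$ attain $D_{h_i}(J_i)$. The products $\pi_k=\prod_{j=m}^{k-1}(1-\alpha_j)$, $m\le k\le n$, lie between two positive constants.

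In (1.4), take $A=I$, a unit vector $e\in H_i$, and
$$z_{k+1}=\cos\theta_k\,e-\sin\theta_k\,u,\qquad \theta_k=\arcsin(\pi_{k+1}f_k),\qquad k\in J_i.$$
Write $y_k=\pi_k\sigma_kz_k$ for $k>m$, and put $\sigma_m=0$ and $\theta_{m-1}=\theta_m$. Then
$$\sigma_{k+1}=\sigma_k\cos(\theta_k-\theta_{k-1})-\alpha_kf_k.$$
For $k>m$ we have $|\theta_k-\theta_{k-1}|\le C(|f_k-f_{k-1}|+h_i|\alpha_k|)$. Consequently
$$\sum_k\bigl(1-\cos(\theta_k-\theta_{k-1})\bigr)\le C_1\bigl(E(f)+h_i^2\bigr).$$
Put $r=\min\{1/C_1,\eta/2\}$. If all $|\sigma_k|$ were less than $r$, then for large $i$
$$\sigma_n\ge\eta+E(f)-rC_1\bigl(E(f)+h_i^2\bigr)\ge\eta-h_i^2>r.$$
Thus every late run reaches a fixed positive norm, which Lemma 1.3 rules out.

Hence $D_{h_i}(J_i)\to0$, and Lemma 1.1(iii) gives $S(J_i)\to0$. Finally, $S(J_i)>2$ cannot occur infinitely often, since we could then pass to initial segments with $1\le S\le2$. This proves (2.9).

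*Necessity of (D1).* If (D1) fails, there are $\eta>0$ and arbitrarily late intervals $J=[m,n)$ with $\alpha(J)\le-\eta$. Choose them minimal under inclusion. Their initial sums then lie in $[-\eta-o(1),0]$, so $S(J)\to0$ by (2.9).

Take $H=\mathbb R$, $Tx=|x|$, $A=1$, $u=-1$ and $\beta_k=1/2$. Then $x^*=0$ and $1+x_{k+1}=(1-\alpha_k)(1+x_k^+)$. Hence

$$1+x_n\ge\prod_J(1-\alpha_k)\ge e^{\eta-S(J)}, \tag{2.10}$$

which prevents convergence to zero.

*Necessity of (D2).* If (D2) fails, there are $h_i\to0$ and $J_i$ with $\alpha(J_i)\le1$ and $D_{h_i}(J_i)\ge\eta>0$. Choose $N_i\to\infty$ with $h_i\sum_{k<N_i}|\alpha_k|\to0$. All subintervals of $J_i$ have sums in $[-\bar d,1+2\bar d]$. The intervals $J_i\cap[N_i,\infty)$ therefore contradict (2.9).

*Necessity of (D3).* Suppose that (D3) fails. Removing slowly growing initial parts as above, we find $\eta\in(0,1)$, $L_i\to\infty$ and intervals $J_i=[m,n)$ with $m\to\infty$ such that
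$$\alpha(J_i)\le L_i,\qquad D_1(J_i)\ge2\eta L_i.$$
The $1$-division and Lemma 1.2 give $S(J_i)=o(L_i)$.

Let $f$ attain $D_1(J_i)$. Put $Au=u$, and let $A=\operatorname{diag}(1,1+3\kappa)$ on every $H_i$, with $\kappa$ to be chosen. For $k\in J_i$, let
$$z_k=(\cos\theta_k,\sin\theta_k)\in H_i,\qquad \theta_k=\arcsin\sqrt{(f_k+\eta)/3},$$
and put $\theta_n=\theta_{n-1}$, $z_n=z_{n-1}$. Then $\langle Az_k,z_k\rangle=1+\kappa(f_k+\eta)$ and $0<\theta_k<1$. Also $E(\theta)\le C_\eta E(f)$. For large $i$,
$$\log\langle(I-\alpha_kA)z_k,z_{k+1}\rangle\ge-\alpha_k\langle Az_k,z_k\rangle-2(\theta_{k+1}-\theta_k)^2-C_\kappa\alpha_k^2.$$
Fix $\kappa\ge\max\{2C_\eta,3/\eta\}$. If $y_m$ is a nonzero multiple of $z_m$, the recursion in (1.4) gives

$$\log\frac{\|y_n\|}{\|y_m\|}\ge-(1+\kappa\eta)L_i+\kappa\bigl(2\eta L_i+E(f)\bigr)-2C_\eta E(f)-o(L_i)\ge L_i. \tag{2.11}$$

It remains to produce $y_m$. Start the run at the largest $m'<m$ with $\alpha([m',m))\ge1$. By (C2), $m'\to\infty$. For $m'<k<m$, use the constant direction
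$$z=(1-L_i^{-2})^{1/2}z_m+L_i^{-1}u.$$
With $g=\langle Az,z\rangle\in[1,\|A\|]$, we have
$$y_{m-1}=\frac1{gL_i}\Bigl(1-\prod_{k=m'}^{m-2}(1-g\alpha_k)\Bigr)z.$$
The product is at most $e^{-1/2}$ for large $i$. Hence $\|y_m\|=(1+o(1))\|y_{m-1}\|\ge c/L_i$ for some $c>0$. By (2.11), every late run reaches norm $1$, which Lemma 1.3 rules out. □

The following sufficient condition is easy to check.

**Corollary 2.3.** *Let $\lambda_n>0$ satisfy (C1) and (C2), and let $\alpha_n\to0$. Suppose that, for all large $m$ and all $n\ge m$,*
$$\sum_{k=m}^{n-1}\alpha_k\ge\sum_{k=m}^{n-1}\lambda_k-\varepsilon_m,\qquad \varepsilon_m=o\bigl(\sqrt{\lambda_m}\bigr).$$
*Then $\{\alpha_n\}$ is admissible for $\mathcal Q$.*

*Proof.* Condition (C2) holds, and so does (D1), because $d_m\le\varepsilon_m$ for large $m$. Using $-\alpha_k\le d_k-d_{k+1}$ and summing by parts, we get
$$D_h([m,n))\le hd_m+\tfrac14\sum_{k=m}^{n-1}d_k^2.$$
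Given $\eta>0$, split each interval at a fixed index beyond which $d_k\le\varepsilon_k\le1$ and $\varepsilon_k^2\le\eta\lambda_k$. This yields $\Delta(h,L)\le C_\eta h+\eta(L+\bar d+1)$, which implies (D2) and (D3). □

We now return to the nonexpansive mappings of [1]. In the next theorem the steps change sign when $\nu<\mu$, and the oscillating term is then the dominant one.

**Theorem 2.4.** *Let $0<\mu<1$ and $\nu>0$. Put $\alpha_0=0$ and $\alpha_n=n^{-\mu}+\xi_nn^{-\nu}$ for $n\ge1$.*

*(i) If $\xi_n=(-1)^n$, the sequence is admissible for nonexpansive mappings if and only if $\nu>\mu/2$.*

*(ii) Let the $\xi_n$ be independent fair signs. If $\nu>3\mu/4$, the sequence is almost surely admissible for nonexpansive mappings. If $\nu\le3\mu/4$, there are a linear isometry $T$ of $\ell^2$ and an operator $A$ with the following property. Almost surely, (1.3) with $u=0$ is unbounded for some $x_0$ and some $\beta_n\in[1/4,3/4]$, both depending on the signs.*

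*Proof.* (i) For $\nu>\mu/2$, apply Corollary 2.3 with $\lambda_n=n^{-\mu}$ and $\varepsilon_m=m^{-\nu}$.

For $\nu\le\mu/2$, work in $\mathbb R^2$ with
$$T=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad A=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad u=(0,1),\qquad\beta_n=\tfrac14.$$
Then $x^*=0$, and $y_n=(s_n,t_n)$ satisfies
$$s_{n+1}=(1-\alpha_n)s_n-\alpha_nt_n,\qquad t_{n+1}=-\tfrac12\bigl(t_n+\alpha_n(1-s_n-2t_n)\bigr).$$
Suppose that $y_n\to0$. Since $\alpha_n/\alpha_{n+1}\to-1$, the ratio $r_n=t_n/\alpha_n$ satisfies $r_{n+1}=(\frac12+o(1))(r_n+1+o(1))$. Thus $r_n\to1$. Moreover, $(1-\alpha_n)(1-\alpha_{n+1})=1+O(n^{-2\nu})$. It follows that
$$s_{n+2}-s_n=-(2+o(1))n^{-2\nu}.$$
As $2\nu<1$, this contradicts $s_n\to0$.

(ii) Let $\nu>3\mu/4$. For fixed $m$, put $t=m^{2\nu-\mu}$. The process
$$\exp\Bigl(-t\sum_{k=m}^{n-1}\xi_kk^{-\nu}-\frac{t^2}2\sum_{k=m}^{n-1}k^{-2\nu}\Bigr),\qquad n\ge m,$$
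is a positive supermartingale starting at $1$. The probability that it ever exceeds $m^2$ is at most $m^{-2}$. Also $tk^{-2\nu}\le k^{-\mu}$ for $k\ge m$. By the Borel–Cantelli lemma, Corollary 2.3 applies almost surely with
$$\lambda_n=\tfrac12n^{-\mu},\qquad \varepsilon_m=2m^{\mu-2\nu}\log m=o(m^{-\mu/2}).$$

Now let $\nu\le3\mu/4$. Constants $\tau,\Lambda>0$ will be chosen at the end. For $m=2^i$, put
$$\sigma=m^{-\nu},\qquad N=\lceil\tau\sigma^{-2/3}\rceil,\qquad G=m\sigma^{4/3}\ge m^{1-\mu}.$$
Then $N\to\infty$, $N=o(m)$, $N\sigma\to0$ and $\sum_{1\le k<2m}k^{-2\nu}=o(G)$.

Let $H=\bigoplus_iH_i$ be a sum of planes. On $H_i$, let $T$ be the rotation by $3\pi/N$, and let $A=\Lambda\operatorname{diag}(3,1)$. We exclude the countably many $\Lambda$ for which some $I-\alpha_kA$ could be singular.

We define $\beta_k$ successively on the intervals $[m,2m)$, using only signs with indices below $2m$. Values left unspecified, including those for small $i$, equal $1/2$. Below, $c$ and $C$ are positive constants independent of $\tau$, $\Lambda$ and $i$.

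On $H_i$, a relaxation of $T$ is a rotation multiplied by a factor of at least $\cos(3\pi/(2N))$. A $2\times2$ matrix $P$ has a column of length at least $|\det P|^{1/2}$. Applying this to the map $x_0\mapsto x_m$ on $H_i$, we find a coordinate vector $x_0\in H_i$ with

$$\log\|x_m\|\ge-2\Lambda\,\alpha([0,m))-Cm/N^2-o(G). \tag{2.12}$$

The polar angle $\theta$ of $x_m$ depends only on the signs with indices below $m$.

Starting at $m$, take $\lfloor m/N\rfloor$ consecutive blocks of length $N$, with union $[m,n)$. For a block $K=[r,r+N)$ and $l\in\{1,2\}$, put
$$X_{K,l}=\sum_{k\in K}\xi_kk^{-\nu}\cos\Bigl(2\theta+\frac{2\pi l(k-r+1)}N\Bigr).$$
Choose the $l$ that minimizes $X_{K,l}$. Then choose $\beta_k$, $k\in K$, so that the angle of $y_k$ is
$$\theta_k\equiv\theta+\pi l(k-r+1)/N\pmod\pi.$$

This is possible with $\beta_k\in[1/4,3/4]$ when $i$ is large. Indeed, $I-\alpha_kA$ changes angles by $O(\Lambda\sigma)=o(1/N)$, while the relaxation turns by $(1-\beta_k+o(1))3\pi/N$. Each block ends at the angle $\theta$ modulo $\pi$, whichever $l$ is chosen.

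For a unit vector $z$ at angle $\theta_k$, we have $\langle Az,z\rangle=\Lambda(2+\cos2\theta_k)$. Moreover, $\sum_{1\le k<2m}k^{-\mu}\le CG$ and $m/N^2\le\tau^{-2}G$. Thus (2.12) gives

$$\log\|x_n\|\ge-\Lambda\sum_K\min_lX_{K,l}-2\Lambda\sum_{1\le k<n}\xi_kk^{-\nu}-C(\Lambda+\tau^{-2})G-o(G). \tag{2.13}$$

Condition on the signs before $m$. The block minima are then independent. For $N\ge5$, the squared differences of the two cosines over a block sum to $N$. Khintchine's inequality therefore gives
$$\mathbb E\min_lX_{K,l}=-\tfrac12\mathbb E|X_{K,1}-X_{K,2}|\le-c\sigma\sqrt N.$$
The variances of the minima sum to at most $2m\sigma^2=o(G)$. The second sum in (2.13) has unconditional mean zero and variance $o(G)$. By Chebyshev's inequality, with probability tending to one,
$$\log\|x_n\|\ge\bigl(c\Lambda\tau^{-1/2}-C\Lambda-C\tau^{-2}\bigr)G.$$

Choose $\tau$ small, and then $\Lambda$ large, so that the bracket is positive. Almost surely this inequality holds for infinitely many $i$. The linear maps $x_0\mapsto x_n$ then have unbounded norms, and the uniform boundedness principle gives an unbounded orbit. □

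A step with $\alpha_n=0$ is a plain relaxed fixed point step, and (C1) and (C2) are unaffected by inserting such steps. Our last theorem identifies the weakest additional condition with this invariance. Write $\alpha^\pm(J)=\sum_J\max\{\pm\alpha_k,0\}$.

**Theorem 2.5.** *Let a real sequence satisfy (C1) and (C2). All sequences obtained from it by inserting finitely many zeros before each term are admissible for nonexpansive mappings if and only if (D1) holds and*

$$\sup\{\alpha^-(J):\alpha(J)\le L\}=o(L)\qquad(L\to\infty). \tag{2.14}$$

*Proof.* Both conditions survive the insertion of zeros. Since $D_h(J)\le h\,\alpha^-(J)$, sufficiency follows from Theorem 2.1.

Suppose that (2.14) fails. Then there are $M>0$ and arbitrarily late intervals $J_i$ with
$$\alpha^-(J_i)\ge i,\qquad \alpha^+(J_i)\le M\alpha^-(J_i).$$
We may assume that each $J_i$ is immediately preceded by an interval $J_i'$ with $\alpha^+(J_i')\ge1$, and that all these intervals are disjoint. With $\kappa=4M+2$, we may also assume that $\kappa|\alpha_k|\le1$ on them.

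On a sum of planes $H_i$, take $A=\operatorname{diag}(1,\kappa)$ in each plane, let $u$ have components $(2^{-i},0)$, and let $\beta_k=1/2$. Let $T$ rotate $H_i$ by a small angle $\vartheta_i>0$.

A zero step turns the $H_i$ component by $\vartheta_i/2$ and multiplies its length by $\cos(\vartheta_i/2)$. Suppose this component has length $\rho$. By inserting zeros, we can make either chosen coordinate of the next relaxed point at least $\omega_i\rho$, where $\omega_i\to1$ as $\vartheta_i\to0$.

For $k\in J_i'\cup J_i$, choose the first coordinate if $\alpha_k\ge0$ and the second if $\alpha_k<0$. After the step $\alpha_k$, the length is at least
$$(1-\alpha_k)\omega_i\rho+2^{-i}\alpha_k\qquad\text{or}\qquad(1+\kappa|\alpha_k|)\omega_i\rho,$$
respectively. With $\omega_i=1$, these monotone bounds give length at least $2^{-i}(1-e^{-1})$ after $J_i'$. Over $J_i$ they multiply it by at least
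$$\exp\bigl(\tfrac\kappa2\alpha^-(J_i)-2\alpha^+(J_i)\bigr)\ge e^i.$$
Only finitely many steps are involved for each $i$. So we can fix $\vartheta_i$ in advance, small enough that the final length is at least $\frac12(e/2)^i$. The iterates are then unbounded, which shows that (2.14) is necessary.

Finally, (2.14) bounds $\sum_J|\alpha_k|$ over all intervals with $\alpha(J)\le0$. By (C1), $S(J)\to0$ for such intervals as their left endpoints tend to infinity. The nonexpansive example (2.10) now proves (D1). □
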